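\documentclass[letterpaper,conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ov}{\overline}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Convergence Proof for the Spectral LQ Control of an Interconnected SDE - Parabolic PDE System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a linear Stochastic Differential Equation (SDE) driven by the boundary value of a one-dimensional heat equation with Neumann actuation. The coefficients are constant, the horizon is finite, and the quadratic cost carries a fixed positive regularization. Velho, Auriol, Boussaada and Bonalli showed that spectral truncation gives convergent approximations of the Riccati operator, the closed-loop state, the optimal control and the optimal cost. We give a shorter proof of all these statements. For a given control, truncation changes the SDE only through a small error in its scalar input. The exact and truncated problems are therefore regularized least-squares problems whose operators are close in norm, and the normal equations give the result. The argument also yields convergence of the Riccati operator in operator norm and, for an initial temperature in $H^2$, errors of order at most $N^{-1/2}$ at truncation order $N$.
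\end{abstract}

\section{Introduction}

In thermal and chemical processes, an actuator often reaches the quantity to be regulated only through a diffusive medium. When this quantity is also subject to noise, a natural model is a parabolic Partial Differential Equation (PDE) cascaded into a Stochastic Differential Equation (SDE). The optimal Linear Quadratic (LQ) feedback then depends on an operator-valued Riccati equation, which has to be discretized before it can be used.

Velho, Auriol, Boussaada and Bonalli \cite{VABB} write such a cascade as a Stochastic PDE (SPDE) and project it onto the first eigenfunctions of the Laplacian. Their main result \cite[Props.~6, 7 and 9]{VABB} is that the Riccati operators converge strongly and uniformly in time, and that the closed-loop states, the controls, the optimal initial inputs and the costs converge. Their proof follows the classical approximation theory of Riccati equations \cite{Gibson,KK}, of which a stochastic version is developed in \cite{LMT}. For the Riccati operator, it combines the Trotter--Kato theorem, a uniform bound referred to \cite{KK}, and a Gronwall argument. For the state, it uses a maximal inequality for stochastic convolutions, a lemma from \cite{Gibson}, and a second Gronwall argument.

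Another approach compares the exact and approximate costs at a common control. Prohl and Wang \cite[Thm.~4.7]{PW} obtain in this way operator-norm estimates for a discretized Riccati equation of the stochastic heat equation. Related stability results for stochastic Volterra equations are given in \cite{AMP}. Closest to our setting, Gamrani and Auriol \cite{GA} exploit the cascade structure of nonlinear PDE-SDE systems and bound the effect of spectral truncation on the criterion and the value function.

We also compare the two systems at a common control, and we insert this comparison into the least-squares formula for the optimum. The formula is classical: see \cite{LT} for deterministic PDEs and their approximation, and \cite[Chap.~6]{YZ}, \cite[Sec.~3]{SLY} for SDEs. Our point is that, for this cascade, it reduces the whole result of \cite{VABB} to the basic estimate for a linear SDE in $\R^d$. For the model of \cite{VABB}, with a fixed regularization parameter $\delta>0$, we obtain the following.
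\begin{enumerate}
\item A proof of all the convergence statements above (Theorems~\ref{thm:riccati} and~\ref{thm:loop}). No semigroup is approximated, no stochastic convolution appears, and no error is propagated through a Riccati equation or a closed-loop equation. From LQ theory, only the finite-dimensional theorem is used.
\item Stronger conclusions from the same argument. The Riccati operators converge in operator norm, and every error is bounded by a constant times the projection error of three fixed functions. The latter is $O(N^{-1/2})$ for the initial data allowed in \cite{VABB}.
\end{enumerate}

Section~\ref{PF} states the problem, and Section~\ref{SPDE} puts it in least-squares form. Section~\ref{DS} recalls the truncation. The convergence proof is in Section~\ref{CVR}.

\section{Problem Formulation}\label{PF}

\subsection{Notations}

Fix $T>0$ and a scalar Wiener process $W$ with respect to a filtration $\mathcal F$ satisfying the usual conditions. For progressively measurable processes on $[t,T]$ with values in a Hilbert space, we set
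\[
\|Z\|_{L^2}^2\triangleq\E\int_t^T\|Z_s\|^2ds,\quad
\|Z\|_{C^2}^2\triangleq\E\sup_{t\le s\le T}\|Z_s\|^2 .
\]
The corresponding spaces are $L^2_{\mathcal F}$ and, for processes with continuous paths, $C^2_{\mathcal F}$. Bounded operators carry the operator norm. The letter $K$ denotes a constant that may depend on the data of the problem. It never depends on the truncation order $N$, nor on the variable initial time $t$, initial state $\xi$ and control $V$ used below.

We equip $H^1\triangleq H^1(0,1)$ with $\langle f,g\rangle=\int_0^1(fg+f'g')$. An integration by parts shows that
\[
f(0)=\langle\gamma_0,f\rangle,\qquad \gamma_0(x)\triangleq\cosh(1-x)/\sinh 1 .
\]
The Neumann Laplacian $\Delta$ has eigenvalues $-\lambda_n=-\pi^2n^2$. Its eigenfunctions
\[
\phi_0=1,\qquad \phi_n(x)=\sqrt{2/(1+\lambda_n)}\,\cos(n\pi x),\quad n\ge1,
\]
form an orthonormal basis of $H^1$.

\subsection{Control system}

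The plant is
\begin{equation}\label{eq:plant}
\left\{\begin{aligned}
&u_t=u_{xx}+cu,\quad u_x(t,0)=0,\quad u_x(t,1)=U(t),\\
&dX_t=(AX_t+Bu(t,0))dt\\
&\hspace{4em}+(CX_t+Du(t,0))dW_t,
\end{aligned}\right.
\end{equation}
with constant $c\in\R$, $A,C\in\R^{d\times d}$ and $B,D\in\R^d$. The initial data $X_0\in\R^d$ and $u_0\in H^1$ are deterministic. This includes the case of \cite{VABB}, where $u_0\in H^2$ and $u_0'(0)=u_0'(1)=0$.

We use the following standard fact \cite[Chap.~1, Sec.~6]{YZ}. For a scalar input $w\in L^2_{\mathcal F}$ and a given $X_t\in\R^d$, the equation
\begin{equation}\label{eq:sde}
dX_s=(AX_s+Bw_s)ds+(CX_s+Dw_s)dW_s
\end{equation}
has a unique solution on $[t,T]$, and
\begin{equation}\label{eq:sdebound}
\|X\|_{C^2}\le K\bigl(|X_t|+\|w\|_{L^2}\bigr).
\end{equation}

\subsection{Optimal control problem}

Fix $\mu>c$, $r>0$, $\delta>0$ and symmetric positive semidefinite matrices $Q,G$. As in \cite{VABB}, the boundary input is generated by $\dot U=\mu U+V$, $U(0)=U_0$. One minimizes
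\begin{equation}\label{eq:cost}
\E\Bigl[\int_0^T\bigl(X_s^\top QX_s+rU_s^2+\delta V_s^2\bigr)ds+X_T^\top GX_T\Bigr]
\end{equation}
over $V\in L^2_{\mathcal F}$, and then over $U_0\in\R$.

\section{Recasting into a Least-Squares Problem}\label{SPDE}

\subsection{Change of variable}

We use the lifting of \cite{VABB}. Let $k\triangleq\sqrt{\mu-c}$ and
\[
\rho(x)\triangleq\frac{\cosh(kx)}{k\sinh k},\quad z\triangleq u-\rho U,\quad Y\triangleq U .
\]
Then $z_t=(\Delta+c)z-\rho V$ with homogeneous Neumann conditions, and $u(t,0)=z(t,0)+\kappa Y_t$ with $\kappa=\rho(0)$. (The matrices printed in \cite{VABB} have $\kappa=-\rho(0)$. Our proofs hold for every real $\kappa$.) The state $Z=(X,Y,z)$ lies in $\cH\triangleq\R^d\times\R\times H^1$ and solves
\begin{equation}\label{eq:spde}
dZ_s=\bigl[(\tilde\Delta+\tilde A)Z_s+\tilde BV_s\bigr]ds+\tilde CZ_s\,dW_s,
\end{equation}
where $\tilde\Delta=\mathrm{diag}(0,0,\Delta)$, $\tilde B=(0,1,-\rho)\in\cH$ and
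\[
\tilde A=\begin{pmatrix}A&\kappa B&B\gamma_0^*\\0&\mu&0\\0&0&c\end{pmatrix},\quad
\tilde C=\begin{pmatrix}C&\kappa D&D\gamma_0^*\\0&0&0\\0&0&0\end{pmatrix}.
\]
Here $\gamma_0^*=\langle\gamma_0,\cdot\rangle$. The initial state is $m+\tilde BU_0$, with $m\triangleq(X_0,0,u_0)$.

\subsection{Well-posedness}

\begin{proposition}\label{prop:wp}
For $t\in[0,T]$, $\xi\in\cH$ and $V\in L^2_{\mathcal F}$, equation \eqref{eq:spde} has a unique mild solution $Z[\xi,V]$ on $[t,T]$ starting from $\xi$. It is linear in $(\xi,V)$, and
\begin{equation}\label{eq:wp}
\|Z[\xi,V]\|_{C^2}\le K\bigl(\|\xi\|+\|V\|_{L^2}\bigr).
\end{equation}
\end{proposition}
\begin{proof}
The equations for $Y$ and $z$ do not involve $X$. If $\zeta$ is the last component of $\xi$, then
\begin{equation}\label{eq:duhamel}
z_s=e^{(s-t)(\Delta+c)}\zeta-\int_t^se^{(s-\tau)(\Delta+c)}\rho\,V_\tau\,d\tau,
\end{equation}
and $Y_s=e^{\mu(s-t)}Y_t+\int_t^se^{\mu(s-\tau)}V_\tau d\tau$. The semigroup in \eqref{eq:duhamel} is diagonal in $(\phi_n)$, with norm at most $e^{|c|T}$. The Cauchy--Schwarz inequality therefore bounds $z$ and $Y$. Finally, $X$ solves \eqref{eq:sde} with $w=\langle\gamma_0,z\rangle+\kappa Y$, and \eqref{eq:sdebound} applies.
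\end{proof}

\subsection{The optimal controller}

Fix $t$. To a process $Z=(X,Y,z)\in C^2_{\mathcal F}$ on $[t,T]$ we associate the output
\[
\cO Z\triangleq\bigl(Q^{1/2}X,\ r^{1/2}Y,\ G^{1/2}X_T\bigr)
\]
in the Hilbert space $L^2_{\mathcal F}\times L^2_{\mathcal F}\times L^2(\Omega;\R^d)$. Clearly $\|\cO Z\|\le K\|Z\|_{C^2}$. By Proposition~\ref{prop:wp},
\[
\cO Z[\xi,V]=M\xi+LV,\qquad \|M\|+\|L\|\le K,
\]
for linear operators $M,L$ that depend on $t$. The cost \eqref{eq:cost}, taken over $[t,T]$, becomes
\[
J_t(\xi,V)=\|M\xi+LV\|^2+\delta\|V\|_{L^2}^2 .
\]
The self-adjoint operator $\Lambda\triangleq\delta I+L^*L\ge\delta I$ is invertible, with $\|\Lambda^{-1}\|\le\delta^{-1}$. We define
\begin{equation}\label{eq:ls}
\begin{aligned}
R&\triangleq-\Lambda^{-1}L^*M,\\
\Pi(t)&\triangleq M^*M-M^*L\Lambda^{-1}L^*M .
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:ls}
The unique minimizer of $J_t(\xi,\cdot)$ is $R\xi$, and the minimum is $\langle\Pi(t)\xi,\xi\rangle$. Set $a\triangleq\langle\Pi(0)\tilde B,\tilde B\rangle$ and $b\triangleq\langle\Pi(0)\tilde B,m\rangle$. Then $a>0$, and the optimal initial input and the optimal cost are
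\begin{equation}\label{eq:U0}
\ov U_0=-b/a,\qquad \ov J_\delta=\langle\Pi(0)m,m\rangle-b^2/a .
\end{equation}
\end{proposition}
\begin{proof}
Expanding both sides gives
\[
J_t(\xi,V)=\langle\Pi(t)\xi,\xi\rangle+\langle\Lambda(V-R\xi),V-R\xi\rangle,
\]
which proves the first claim. If $a=0$, some control has zero cost from the state $\tilde B$. Since $\delta,r>0$, both $V$ and $Y$ then vanish. This is impossible, because $V=0$ gives $Y_s=e^{\mu s}$. Minimizing $aU_0^2+2bU_0+\langle\Pi(0)m,m\rangle$ yields \eqref{eq:U0}.
\end{proof}

In \cite{VABB}, $\Pi$ is introduced through the Riccati equation. Let $\tilde Q=\mathrm{diag}(Q,r,0)$, $\tilde G=\mathrm{diag}(G,0,0)$, $S(s)=e^{s\tilde\Delta}$ and
\[
F(\Gamma)\triangleq\Gamma\tilde A+\tilde A^*\Gamma+\tilde C^*\Gamma\tilde C+\tilde Q-\delta^{-1}\Gamma\tilde B\tilde B^*\Gamma .
\]
Since $S^*=S$ and $S\tilde GS=\tilde G$, a mild solution of that equation is a strongly continuous family of bounded self-adjoint operators such that, for all $\xi\in\cH$,
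\begin{equation}\label{eq:riccati}
\Gamma(t)\xi=\tilde G\xi+\int_t^TS(s-t)F(\Gamma(s))S(s-t)\xi\,ds .
\end{equation}
The agreement of the two definitions, and the feedback form of the optimal control, are known from infinite-dimensional LQ theory \cite[Sec.~9]{LZ}. We do not assume them, as both follow from our estimates.

\section{Discretization of the System}\label{DS}

\subsection{Finite-dimensional system}

Let $p_N$ be the orthogonal projector of $H^1$ onto $\mathrm{Span}(\phi_0,\dots,\phi_N)$. Set $q_N\triangleq I-p_N$, $P_N\triangleq\mathrm{diag}(I,1,p_N)$ and $\cH_N\triangleq P_N\cH$. Operators on $\cH_N$ are extended by zero on $\cH_N^\perp$, so our $\Pi_N$ below is the operator $P_N^*\Pi_NP_N$ of \cite{VABB}.

For $\xi\in\cH$, the truncated state $Z^N[\xi,V]=(X^N,Y^N,z^N)$ is the solution in $\cH_N$ of
\begin{equation}\label{eq:galerkin}
\left\{\begin{aligned}
dZ^N_s&=P_N\bigl[(\tilde\Delta+\tilde A)Z^N_s+\tilde BV_s\bigr]ds\\
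&\qquad+P_N\tilde CZ_s^N\,dW_s,\\
Z^N_t&=P_N\xi .
\end{aligned}\right.
\end{equation}
Writing $\cO Z^N[\xi,V]=M_N\xi+L_NV$, the truncated cost is
\[
J^N_t(\xi,V)=\|M_N\xi+L_NV\|^2+\delta\|V\|_{L^2}^2 .
\]

\subsection{The approximate feedback}

This is a finite-dimensional LQ problem with nonnegative state weights and a positive control weight. The classical theorem \cite[Chap.~6, Thms.~6.1 and 7.2]{YZ} gives the following. The matrix equation on $\cH_N$
\begin{equation}\label{eq:riccatiN}
\dot\Pi_N+\Pi_N\tilde\Delta+\tilde\Delta\Pi_N+P_NF(\Pi_N)P_N=0,
\end{equation}
with $\Pi_N(T)=\tilde G$, has a unique solution on $[0,T]$, which is symmetric and nonnegative. The minimum of $J_t^N(\xi,\cdot)$ is $\langle\Pi_N(t)\xi,\xi\rangle$, and it is attained by the feedback
\begin{equation}\label{eq:feedbackN}
V_s=-\delta^{-1}\tilde B^*\Pi_N(s)Z^N_s .
\end{equation}
The last two facts come from It\^o's formula for $\langle\Pi_NZ^N,Z^N\rangle$, so $\mathcal F$ need not be generated by $W$.

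The proof of Proposition~\ref{prop:ls} also applies to $J^N_t$, and a self-adjoint operator is determined by its quadratic form. Hence \emph{$\Pi_N(t)$ and the optimal control $R_N\xi$ are given by \eqref{eq:ls} with $M_N$, $L_N$ and $\Lambda_N\triangleq\delta I+L_N^*L_N$.} Define $a_N,b_N$ from $\Pi_N(0)$ as $a,b$ were defined from $\Pi(0)$. The equation for $Y$ is unchanged, so $a_N>0$. The truncated optimal values $\ov U_0^N$ and $\ov J^N_\delta$ are then given by \eqref{eq:U0} with $a_N$, $b_N$ and $\Pi_N(0)$.

\section{Convergence Results}\label{CVR}

All errors will be measured by
\[
\eps_N\triangleq\|q_N\gamma_0\|_{H^1}+\|q_N\rho\|_{H^1}+\|q_Nu_0\|_{H^1}.
\]
Since $(\phi_n)$ is an orthonormal basis, $\eps_N$ decreases to $0$.

\subsection{Convergence of the open-loop dynamics}

\begin{proposition}\label{prop:open}
Let $Z=Z[\xi,V]$ and $Z^N=Z^N[\xi,V]$, with the same $t$, $\xi$ and $V$. Then
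\begin{align}
\|P_NZ-Z^N\|_{C^2}&\le K\eps_N\bigl(\|\xi\|+\|V\|_{L^2}\bigr),\label{eq:low}\\
\|Z-P_NZ\|_{C^2}&\le K\bigl(\|\xi-P_N\xi\|+\eps_N\|V\|_{L^2}\bigr).\label{eq:high}
\end{align}
\end{proposition}
\begin{proof}
We have $Y^N=Y$ and, because $p_N$ commutes with the heat semigroup, $z^N=p_Nz$. Thus $P_NZ-Z^N=(X-X^N,0,0)$. The difference $X-X^N$ starts from $0$ and solves \eqref{eq:sde} with the input
\[
w=\langle\gamma_0,z-p_Nz\rangle=\langle q_N\gamma_0,z\rangle .
\]
Since $|w|\le\eps_N\|z\|_{H^1}$, the bounds \eqref{eq:sdebound} and \eqref{eq:wp} give \eqref{eq:low}. Next, $Z-P_NZ=(0,0,q_Nz)$, and $q_Nz$ is given by \eqref{eq:duhamel} with $q_N\zeta$ and $q_N\rho$ in place of $\zeta$ and $\rho$. This gives \eqref{eq:high}.
\end{proof}

\subsection{Convergence of the feedback operator}

\begin{theorem}\label{thm:riccati}
Under the assumptions of Section~\ref{PF}, for all $N$ and $t\in[0,T]$,
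\begin{equation}\label{eq:main1}
\|\Pi(t)-\Pi_N(t)\|+\|R-R_N\|\le K\eps_N .
\end{equation}
Moreover, $\Pi$ is the unique mild solution of the Riccati equation \eqref{eq:riccati}.
\end{theorem}
\begin{proof}
The output does not involve $z$, so $\cO Z=\cO P_NZ$. Hence \eqref{eq:low} gives
\[
\|M-M_N\|+\|L-L_N\|\le K\eps_N .
\]
In particular, $M_N$ and $L_N$ are uniformly bounded, and
\[
\|\Lambda^{-1}-\Lambda_N^{-1}\|=\|\Lambda^{-1}(L_N^*L_N-L^*L)\Lambda_N^{-1}\|\le K\eps_N .
\]
Every factor in \eqref{eq:ls} is thus bounded by $K$ and changes by at most $K\eps_N$ under truncation. This proves \eqref{eq:main1}.

It remains to identify $\Pi$, which is norm continuous as a uniform limit of the $\Pi_N$. By variation of constants in \eqref{eq:riccatiN}, $\Pi_N$ satisfies \eqref{eq:riccati} with $P_NF(\cdot)P_N$ in place of $F$. Since $F(\Pi_N)\to F(\Pi)$ uniformly in norm and $P_N\to I$ strongly, dominated convergence shows that $\Pi$ satisfies \eqref{eq:riccati}. Any other mild solution $\Gamma$ is bounded, and $F$ is Lipschitz on bounded sets. So $g\triangleq\|\Gamma-\Pi\|$ satisfies $g(t)\le K_\Gamma\int_t^Tg(s)ds$ for some constant $K_\Gamma$, and $g=0$ by Gronwall's lemma.
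\end{proof}

\subsection{Convergence of the state, the controller and the cost}

We treat two choices of initial inputs together. Either $U_0^N=U_0$ is a prescribed number, on which $K$ may depend, or $(U_0,U_0^N)=(\ov U_0,\ov U_0^N)$. Let $(\ov V,\ov Z)$ and $(\ov V_N,\ov Z^N)$ be the corresponding optimal controls and states on $[0,T]$ for the exact and truncated problems.

\begin{theorem}\label{thm:loop}
Under the assumptions of Section~\ref{PF}, $\ov V$ has the continuous version
\begin{equation}\label{eq:feedback}
\ov V(s)=-\delta^{-1}\tilde B^*\Pi(s)\ov Z_s,
\end{equation}
and $\ov Z$ is the unique solution in $C^2_{\mathcal F}$ of \eqref{eq:spde} under this feedback that starts from $m+\tilde BU_0$. For all $N$,
\begin{align}
|\ov U_0-\ov U_0^N|+|\ov J_\delta-\ov J_\delta^N|&\le K\eps_N,\label{eq:main2}\\
\|\ov Z-\ov Z^N\|_{C^2}+\|\ov V-\ov V_N\|_{C^2}&\le K\eps_N .\label{eq:main3}
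\end{align}
\end{theorem}
\begin{proof}
By \eqref{eq:main1}, $|a-a_N|+|b-b_N|\le K\eps_N$. The positive numbers $a_N$ tend to $a>0$, so $\inf_Na_N>0$. Then \eqref{eq:main2} follows from \eqref{eq:U0} and \eqref{eq:main1}.

Let $\xi=m+\tilde BU_0$ and $\xi_N=m+\tilde BU_0^N$. For both choices of initial inputs,
\[
\|\xi-\xi_N\|+\|\xi_N-P_N\xi_N\|\le K\eps_N .
\]
Since $\ov V=R\xi$ and $\ov V_N=R_N\xi_N$, estimate \eqref{eq:main1} gives
\begin{equation}\label{eq:VL2}
\|\ov V-\ov V_N\|_{L^2}\le K\eps_N .
\end{equation}
In particular, $\|\xi_N\|+\|\ov V_N\|_{L^2}\le K$. By linearity,
\[
\ov Z-\ov Z^N=Z[\xi-\xi_N,\ov V-\ov V_N]+(Z-Z^N)[\xi_N,\ov V_N].
\]
We bound the first term by \eqref{eq:wp} and the second by \eqref{eq:low} and \eqref{eq:high}. This gives $\|\ov Z-\ov Z^N\|_{C^2}\le K\eps_N$.

Let $\hat V$ denote the right-hand side of \eqref{eq:feedback}. By \eqref{eq:feedbackN},
\[
\delta(\ov V_N-\hat V)=\tilde B^*\bigl[(\Pi-\Pi_N)\ov Z+\Pi_N(\ov Z-\ov Z^N)\bigr],
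\]
so $\|\ov V_N-\hat V\|_{C^2}\le K\eps_N$. Comparing with \eqref{eq:VL2} as $N\to\infty$, we find $\hat V=\ov V$ in $L^2_{\mathcal F}$. This proves \eqref{eq:feedback} and \eqref{eq:main3}.

Finally, let $e$ be the difference of two closed-loop solutions. Estimate \eqref{eq:wp}, with the control set to zero after time $s$, gives $\E\|e_s\|^2\le K\int_0^s\E\|e_\tau\|^2d\tau$. Hence $e=0$.
\end{proof}

As $\eps_N\to0$, Theorem~\ref{thm:riccati} contains \cite[Prop.~6]{VABB}, and Theorem~\ref{thm:loop} contains \cite[Props.~7 and 9]{VABB}. The two remarks below are not needed for these conclusions.

\begin{remark}\label{rem:rate}
If $u_0\in H^2$, then $\eps_N\le KN^{-1/2}$ for $N\ge1$. Indeed, for $f\in H^2$ and $n\ge1$, integration by parts gives
\[
\langle f,\phi_n\rangle=(1+\lambda_n^{-1})\Bigl([f'\phi_n]_0^1-\int_0^1f''\phi_n\Bigr)=O(1/n),
\]
and this applies to $\gamma_0$, $\rho$ and $u_0$. If also $u_0'(0)=u_0'(1)=0$ and $U_0\ne0$, the order is exact for the state. For $f=u_0-\rho U_0$, the same formula and the Riemann--Lebesgue lemma give $n|\langle f,\phi_n\rangle|\to\sqrt2|U_0|/\pi$. Thus $\|\ov Z_0-\ov Z_0^N\|\ge\|q_Nf\|_{H^1}$ is at least a positive multiple of $N^{-1/2}$. We do not claim that the order is exact for the other errors.
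\end{remark}

\begin{remark}
Both theorems remain true if the running cost contains a term $\langle\Theta u,u\rangle$, where $u=z+\rho Y$ and $\Theta$ is bounded, self-adjoint and nonnegative on $H^1$. Such a term is proposed as future work in \cite[Rem.~1]{VABB}. We add it to the quadratic form of $\tilde Q$ and append $\Theta^{1/2}(z+\rho Y)\in L^2_{\mathcal F}$ to the output. The only step that changes is the identity $\cO Z=\cO P_NZ$. Since $\|q_Ne^{s(\Delta+c)}\|\le Ke^{-\lambda_{N+1}s}$ on $[0,T]$, formula \eqref{eq:duhamel} gives instead
\[
\|\cO Z-\cO P_NZ\|\le K\bigl(\lambda_{N+1}^{-1/2}\|\xi\|+\eps_N\|V\|_{L^2}\bigr).
\]
This suffices, because $\lambda_{N+1}^{-1/2}\le\phi_{N+1}(0)=\langle\gamma_0,\phi_{N+1}\rangle\le\eps_N$.
\end{remark}

\section{Conclusion and Perspectives}

We derived the convergence of the spectral LQ controller of \cite{VABB} from a comparison of the two systems at a common control and the continuity of the least-squares formula. The scheme itself is unchanged, and we refer to \cite{VABB} for simulations. The proof relies on the cascade structure and on the commutation of the projector with the heat semigroup. Our constants depend on $\delta$ and $T$, so estimates that are uniform as $\delta\to0$ or $T\to\infty$ would require further arguments.

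\end{document}
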